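# How Many Hops Does Sequential Federated Learning Need on Non-IID Datasets?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fed-CHS (Yan et al., 2024) saves communication by passing one model between adjacent edge servers (ESs). Its non-convex guarantee stops at a floor set by the gradient heterogeneity $\sigma$, a level that one ES can reach alone. We determine how many hops are needed to reach an accuracy $\varepsilon$ below this floor, on every connected graph of $M$ ESs, up to a polylogarithmic factor in $M$ and a constant rescaling of $\varepsilon$. The lower bound holds for arbitrary randomized protocols with unlimited message size, and a single token matches it. The exponent of $\varepsilon$ depends on the network: when $\varepsilon\ge\sigma/\sqrt M$, a grid of dimension $d\ge3$ needs $\Theta(M^{1/d}\varepsilon^{-3+2/d})$ hops. For a strongly convex global loss under Hessian similarity, we obtain a corresponding formula for zero-respecting protocols, up to $M^{o(1)}$ and logarithmic factors. Both answers depend on the graph only through the weight of the data that $k$ balls of a given radius must leave uncovered.

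## 1 Introduction

In hierarchical federated learning, clients are grouped into clusters, each managed by an ES. Yan et al. (2024) remove the central server and let the model move from one ES to a neighbor. Their algorithm, Fed-CHS, is designed to reduce the number of hops on general topologies.

Its analysis does not say how far this number can be reduced. For smooth non-convex losses, their Theorem 4.3 bounds the mean squared gradient norm by an expression containing $2\sigma^2$. The graph does not appear in that term, and gradient descent at one ES already reaches $\sigma^2+o(1)$ with no hops. The substantive question is the price of going below this floor on a given network.

Two features of the setting make a lower bound difficult. Smoothness and heterogeneity are bounded at *every* ES, so the usual instances that concentrate a large signal at one node are unavailable. Also, the cost of reaching an ES depends on which other ESs are visited on the way.

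**Contributions:**

- **Algorithmically**, we give Fed-Tour, in which one token makes frequent short tours and rare long ones. Each hop carries at most three model-sized vectors.
- **Theoretically**, we prove nearly matching upper and lower bounds on every weighted connected graph. The non-convex result covers all accuracies under the smoothness and heterogeneity assumptions of Fed-CHS.
- **By example**, we obtain constant-factor answers on grids of dimension at least three. On a planar grid, every fixed sequential route loses a factor $\tilde\Omega(\sqrt M)$ when $\varepsilon$ is a small constant multiple of $\sigma$, whatever update rule it uses.

## 2 Related Work in Brief

**Sequential and token methods.** Li and Lyu (2025) analyze sequential FL with an unconstrained random order. Hendrikx (2023) designs variance-reduced token methods. Even (2023) proves hitting-time lower bounds for a prescribed Markov chain, and Yeh and Chen (2026) treat several tokens on a complete graph. Our lower bounds allow all routes and any number of tokens.

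**Optimization over networks.** Scaman et al. (2017), Lu and De Sa (2021) and Tian et al. (2022) bound parallel time or rounds using the diameter or spectral gap. Tyurin (2026) studies time under bandwidth constraints. We count transmissions.

**Similarity and partial participation.** Write $\kappa=\delta/\mu$, where $\delta$ measures Hessian dissimilarity and $\mu$ is the strong convexity parameter. The optimal round count is of order $\sqrt\kappa$, up to logarithms (Arjevani and Shamir, 2015; Kovalev et al., 2022). The closest results concern a server with direct access to every client. Lin et al. (2023) obtain $\tilde\Theta(M+M^{3/4}\sqrt\kappa)$ contacts under *average* similarity, and Wang (2026) studies capped participation. For non-convex problems, Fang et al. (2018), Patel et al. (2022) and Arjevani et al. (2023) develop the $\sqrt M\varepsilon^{-2}$ and $\varepsilon^{-3}$ rates. These results do not price the topology.

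**Borrowed techniques.** Our algorithms use nested variance reduction (Zhou et al., 2020), Catalyst (Lin et al., 2015), and sampling by distance classes as in Chen (2009). Our lower bounds use the partitions of Calinescu et al. (2005), the squashed chains and random rotations of Carmon et al. (2020), and noise localized at the end of a chain as in Arjevani et al. (2023). The quadratic instance is Nesterov's chain placed on a tree, using the square-root spectral radius of Kesten (1959). The fixed-route argument follows Woodworth and Srebro (2016). We also recall the idea of spreading a weak signal over all components from work on individually smooth finite sums, and claim no novelty for complete graphs.

## 3 Fed-Tour

### 3.1 Problem Setup

**Learning task.** The ESs form a connected undirected graph on $M\ge2$ vertices. ES $m$ has a cluster loss $F_m$ and a weight $\gamma_m>0$, with $\sum_m\gamma_m=1$. Starting from $0$, we minimize
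$$F=\sum_m\gamma_mF_m.$$
Each $\nabla F_m-\nabla F$ is $\delta$-Lipschitz. For $L$-smooth losses this holds with $\delta=2L$.

**Protocols.** A run is a sequence of events of three types:

- an oracle call returning $(F_m(w),\nabla F_m(w))$ at ES $m$;
- a *hop*, carrying a message of any size to one neighbor;
- the final output of a point by one ES.

The content of an event is a measurable function of a shared random seed, the types and locations of earlier events, and the acting ES's own history. The rule selecting the next event is unrestricted. The number of events has a finite bound that does not depend on the model dimension. The cost is the worst-case number of hops, so work inside a cluster is free.

A protocol is *zero-respecting* if each ES queries, sends and outputs only vectors supported on coordinates it has seen nonzero in a gradient or a received vector.

**Graph parameter.** For integers $k,r\ge1$, define
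$$\tau(k,r)=\min_{1\le|K|\le k}\gamma\{m:\operatorname{dist}(m,K)\ge r\},\qquad \rho(k,r)=\frac{\tau(k,r)}{\sqrt k}.$$
Informally, estimating a weighted mean of bounded vectors with error below $\rho(k,r)$ requires visiting about $k$ regions that are $r$ hops apart.

### 3.2 Algorithm Description

The token's home $o$ is the center of a ball of smallest radius among those of weight greater than $1/2$. Put
$$g_m=\nabla F_m-\nabla F_o,\qquad g=\nabla F-\nabla F_o.$$

A *tour of error $\varrho$* is a random closed walk from $o$, with random weights $c_m$ supported on it, such that
$$\mathbb E\Big\|\sum_m(c_m-\gamma_m)v_m\Big\|^2\le\varrho^2\quad\text{for all fixed vectors with }\|v_m\|\le1.$$
Lemma B.1 constructs such tours. A fresh tour estimates $g(x)-g(y)$ with root-mean-square (RMS) error at most $2\delta\varrho\|x-y\|$. Under heterogeneity $\sigma$, it estimates $g(x)$ with RMS error at most $2\sigma\varrho$.

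- **Strongly convex losses.** The home ES runs accelerated proximal steps. Each subproblem is solved recursively, with stronger regularization and shorter tours. Appendix B specifies the recursion.

- **Non-convex losses.** Take tours $1,\dots,J$ of decreasing error and periods $p_1\mid p_2\mid\cdots\mid p_J$. Write $t_j=p_j\lfloor t/p_j\rfloor$. For $t=0,\dots,T-1$:
  1. If $p_J\mid t$, use a fresh tour $J$ to set $s_J$ to an estimate of $g(w_t)$.
  2. For each $j<J$ with $p_j\mid t$, use a fresh tour $j$ to set $s_j$ to an estimate of $g(w_t)-g(w_{t_{j+1}})$.
  3. Set $w_{t+1}=w_t-\eta\big(\nabla F_o(w_t)+\sum_js_j\big)$.

  Output a uniformly random one of $w_0,\dots,w_{T-1}$.

**Communication Overhead:** The token carries two query points, one running sum, and its route and weights. ESs other than $o$ keep no state. Both versions are zero-respecting.

## 4 Theoretical Results

The assumptions are listed in Appendix A. Unless stated otherwise, $c$, $C$ and hidden constants are absolute.

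### 4.1 For $\mu$-strongly convex loss function

**Theorem 4.1.** *Suppose Assumptions A.1 and A.2 hold. Let $\kappa=\delta/\mu$ and*
$$\Gamma=\max_{k,r}\;k^{3/4}\,r\sqrt{\tau(k,r)}.$$
*Consider the goal $\mathbb E\|w-w^*\|^2\le\varepsilon^2\|w^*\|^2$, where $\varepsilon\le c$.*

*(a) Fed-Tour reaches it within*
$$M^{o(1)}\,(M+\Gamma\sqrt\kappa)\,\log(2+\kappa)\,\log\frac{2+\kappa}{\varepsilon}$$
*hops.*

*(b) If $\Gamma\sqrt\kappa\ge M$, every zero-respecting protocol needs $\Omega\big(\Gamma\sqrt\kappa\,\log(1/\varepsilon)/\log M\big)$ hops on some quadratic instance.*

*Proof.* See Appendix B. ∎

**Remark 4.2.**

- The term $M$ is also necessary. For $F_m(w)=\frac\mu2\|w\|^2-w_m/\gamma_m$, the minimizer has $M$ equal coordinates. After $H$ hops, a zero-respecting output has at most $H+1$ nonzero coordinates.
- As in Lin et al. (2023), convexity is required only of $F$. Part (b) uses non-convex $F_m$, so it does not apply under the stronger Assumption F.2 of Yan et al. Part (a) does apply there.

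### 4.2 For non-convex loss function

Define, with $\max\emptyset=0$,
$$\Phi(\varepsilon)=\max\left\{kr\left(1+\rho(k,r)\frac{\delta\Delta}{\varepsilon^2}\right):\ \rho(k,r)\ge\frac\varepsilon\sigma\right\}.$$

**Theorem 4.3.** *Suppose Assumptions A.1 and A.3 hold and $\delta\Delta\ge8\varepsilon^2$. Consider the goal $\mathbb E\|\nabla F(w)\|^2\le\varepsilon^2$.*

*(a) Fed-Tour reaches it within $O(\Phi(\varepsilon/8)\log^4M)$ hops.*

*(b) Every protocol needs $\Omega(\Phi(C\varepsilon)/\log M)$ hops on some instance.*

*(c) Suppose the weights are equal and $\varepsilon\le c\sigma$. If only the token holder acts and the route is fixed in advance, then $\Omega(M\delta\Delta/\varepsilon^2)$ hops are needed.*

*In (b) and (c), every $F_m$ is itself $\delta$-smooth.*

*Proof.* See Appendix C. ∎

**Remark 4.4.**

- With $\delta\asymp L$, parts (a) and (b) answer the question for individually $L$-smooth losses with heterogeneity $\sigma$, which is the setting of Fed-CHS.
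- Part (c) applies to the Fed-CHS route from each fixed starting ES, since that route does not depend on the losses. Momentum and variance reduction cannot remove this cost.

## 5 Examples

We use equal weights throughout this section.

### 5.1 Results for Non-convex Losses

**Corollary 5.1.** *In Theorem 4.3, suppose $\varepsilon\le c\sigma$. Put $q=\min\{\sigma/\varepsilon,\sqrt M\}$ and $X=\delta\Delta/\varepsilon^2$. The optimal hop counts are as follows. Grids have equal sides, and constants may depend on $d$.*

| Graph | Hops |
|---|---|
| Complete | $\Theta\big(q(q+X)\big)$ |
| Grid of dimension $d\ge3$ | $\Theta\big(M^{1/d}q^{1-2/d}(q+X)\big)$ |
| Planar grid | $\Omega\big(\sqrt M(q+X)\big)$ and $O\big(\sqrt M(q+X\log^22q)\big)$ |

*Proof.* See Appendix C.2. ∎

Fix $\sigma,\delta,\Delta$ and let $\varepsilon\ge\sigma/\sqrt M$. The exponent of $1/\varepsilon$ is then $2$ in the plane, $7/3$ in three dimensions, and $3$ on the complete graph.

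### 5.2 Results for Strongly Convex Losses

On a grid with $d\ge2$, $\tau(k,r)>0$ implies $k=O(M/r^d)$. Hence $\Gamma\asymp M^{3/4}$, attained up to constants at $r=1$ and $k=\lfloor M/2\rfloor$. A planar grid therefore nearly matches the rate known for a server with direct links. Aggregating over a spanning tree in each round costs order $M\sqrt\kappa$.

Next, join $\sqrt M$ paths of length about $\sqrt M$ at one vertex. Taking $k$ and $r$ near $\sqrt M/2$ gives $\Gamma=\Omega(M^{7/8})$. This is tight, because $\tau(k,r)>0$ forces $r=O(\sqrt M)$ and, by Lemma B.1(i), $kr<M$. Here $\Gamma$ is polynomially larger than both the diameter and $M^{3/4}$.

## 6 Conclusion

A single token is nearly optimal below the heterogeneity floor on every network, provided its route is randomized. The bounds leave logarithmic gaps, and an $M^{o(1)}$ gap in the strongly convex case. The hard instances have high dimension, and local work is not charged. We have not extended Theorem 4.1(b) beyond zero-respecting protocols.

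## Appendix A. Assumptions

**Assumption A.1 (Smoothness and similarity).** Each $\nabla F_m$ is $L$-Lipschitz, and each $\nabla F_m-\nabla F$ is $\delta$-Lipschitz. The constant $L$ affects only the local work of our algorithms. The lower bounds use $L=\mu+\delta$ in Theorem 4.1 and $L=\delta$ in Theorem 4.3.

**Assumption A.2 (Strong convexity).** $F$ is $\mu$-strongly convex, with minimizer $w^*$. As is customary, the lower bound is stated in $\ell_2$.

**Assumption A.3 (Bounded heterogeneity and gap).** We have $\|\nabla F_m(w)-\nabla F(w)\|\le\sigma$ for all $m,w$, and $F(0)-\inf F\le\Delta$.

## Appendix B. Proof of Theorem 4.1

### B.1 Key Lemmas

The lemmas are proved in Appendix D. Define the nonincreasing function
$$e(b)=\max\{\rho(k,r):kr\ge b\}.$$

**Lemma B.1 (Tours).**

*(i) $e(M)=0$.*

*(ii) For each $j\ge0$, there is a tour of error $2e(2^j)$ and length at most $4(j+1)^22^j$.*

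*(iii) The map $g$ is $2\delta e(1)$-Lipschitz. Under Assumption A.3, $\|g\|\le2\sigma e(1)$.*

A *$(k,\tau,\pi)$-partition* is a random partition of the ESs with two properties. It separates the ends of each edge with probability at most $\pi$, and it always leaves weight at least $\tau>0$ outside its $k$ heaviest parts.

**Lemma B.2 (Partitions).**

*(i) If $\tau(k,r)>0$, there is a $(k,\tau(k,r),(1+\ln M)/r)$-partition.*

*(ii) In every outcome of a $(k,\tau,\pi)$-partition, the parts can be merged into $n=k+1$ groups, each of weight at least $p=\tau/(2n)$.*

In the next lemma, $|Y|=(\mathbb E\|Y\|^2)^{1/2}$.

**Lemma B.3 (Inexact acceleration).** *Let $G$ be $\lambda$-strongly convex with minimizer $x^*$. For $K\ge1$, put $\Lambda=K^2\lambda$ and $\alpha=(12K)^{-3}$. Let $x_0=y_0$ and*
$$y_t=x_t+\tfrac{2K-1}{2K+1}(x_t-x_{t-1}).$$
*Let $\hat x_t$ minimize $G+\langle\xi_t,\cdot\rangle+\frac\Lambda2\|\cdot-y_{t-1}\|^2$. Suppose*
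$$|\xi_t|\le\alpha^2\Lambda|y_{t-1}-y_0|,\qquad |x_t-\hat x_t|\le\alpha|y_{t-1}-\hat x_t|.$$
*Then $|x_N-x^*|\le\alpha\|x_0-x^*\|$ for $N=\lceil32K\ln(12K)\rceil$.*

### B.2 Completing the Proof of Theorem 4.1

**Upper bound.** Since $\Gamma=\max kr\sqrt{\rho(k,r)}$, we have $e(b)\le(\Gamma/b)^2$. Lemma B.1(i) gives $\Gamma\le M$. Set $K=\exp\sqrt{\ln M}$, take $\alpha,N$ from Lemma B.3, and put
$$\lambda_i=K^{2i}\delta\Gamma^2/M^2.$$
Let $D$ be the least integer with $K^D\ge2M/\alpha$. Then $D=O(\sqrt{\ln M})$.

A *depth-$i$ problem* is a $\lambda_i$-strongly convex function $G=F+\frac a2\|\cdot\|^2+\text{linear}$, for which the home ES knows $a$, a starting point $y$, and $\nabla G(y)$. We solve it to RMS distance at most $\alpha\|y-x^*\|$, by downward induction on $i$. We use the identity
$$\nabla G(x)=\nabla G(y)+a(x-y)+\nabla F_o(x)-\nabla F_o(y)+[g(x)-g(y)].\tag{1}$$

At depth $D$, the map $g$ is $\alpha^2\lambda_D/2$-Lipschitz by Lemma B.1(iii). Dropping the bracket in (1) gives a locally known, $\lambda_D/2$-strongly convex problem. Its minimizer is within $\alpha^2\|y-x^*\|$ of $x^*$, so local gradient descent suffices.

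At depth $i-1$, apply Lemma B.3 with $\Lambda=\lambda_i$. Estimate the bracket at $y_{t-1}$ using Lemma B.1(ii), with $2^j$ the least power of two that is at least $\max\{1,2M/(\alpha K^i)\}$. The error $\xi_t$ satisfies
$$|\xi_t|\le4\delta\Gamma^24^{-j}|y_{t-1}-y|\le\alpha^2\lambda_i|y_{t-1}-y|.$$
The resulting estimate of $\nabla G(y_{t-1})$ is the *exact* gradient at $y_{t-1}$ of the function defining $\hat x_t$. That function is therefore a depth-$i$ problem, and the induction supplies $x_t$.

Here $2^j\le4M/(\alpha K^{i-1})$ and $j=O(\log M)$. Since $N/K=O(\sqrt{\ln M})$, a depth-$0$ problem costs at most
$$O(\log^2M)\sum_{i=1}^DN^i\frac{M}{\alpha K^{i-1}}\le O\big(MDK^4(N/K)^D\log^2M\big)=M^{1+o(1)}.$$

Finally, apply Lemma B.3 to $F$ with $\xi_t=0$ and
$$K'=\max\{1,\sqrt{\lambda_0/\mu}\}=\max\{1,\Gamma\sqrt\kappa/M\}.$$
Its subproblems are $\lambda_0$-strongly convex. We reach the required accuracy $(12K')^{-3}$ by $O(\log2K')$ restarts of the depth-$0$ solver. Each restart begins with an exact gradient, at a cost of at most $2M$ hops. Repeating Lemma B.3 reaches accuracy $\varepsilon$ in $O(K'\log(2K'/\varepsilon))$ steps in total. Since $K'\le\max\{1,\sqrt\kappa\}$, this proves (a).

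**Direct sums.** Both lower bounds use the following construction. Fix a $(k,\tau,\pi)$-partition with outcomes $\omega$ of probability $P_\omega$, and form the groups of Lemma B.2(ii). Write $\gamma(a)$ for the weight of group $a$, and put $s=\lfloor n/2\rfloor\ge k/2$. Given an instance $(F_m^\omega)$ for each outcome, set
$$F_m(w)=\sum_\omega P_\omega F_m^\omega\big(w_\omega/\sqrt{P_\omega}\big).\tag{2}$$
This preserves $L,\delta,\mu,\sigma,\Delta$. Squared gradient norms and squared distances to the minimizer become $P$-averages over the summands.

A hop is *crossing* for $\omega$ if it joins different groups. For any list of at most $H$ hops, the crossing counts $h_\omega$ satisfy
$$\sum_\omega P_\omega h_\omega\le\pi H.\tag{3}$$

**Lower bound.** Fix $\omega$. Index coordinates by finite words over $\{1,\dots,n\}$, and let $S_a$ send the basis vector of a word $x$ to that of $xa$. These are isometries with orthogonal ranges, so $S=n^{-1/2}\sum_aS_a$ is also an isometry.

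Put $\beta=\delta p\sqrt n/4$. For $m$ in group $a$, define
$$F_m^\omega(w)=\frac{\mu+2\beta}2\|w\|^2-\frac{\delta p}{4\gamma(a)}\langle w,S_aw\rangle-w_\emptyset.$$
The middle term has Hessian norm at most $\delta/2$, so Assumption A.1 holds. The weighted mean is
$$\frac{\mu+2\beta}2\|w\|^2-\beta\langle w,Sw\rangle-w_\emptyset.$$
It is $\mu$-strongly convex. Its minimizer is proportional to $\sum_{i\ge0}\theta^iS^i\mathbf e_\emptyset$, where $\theta<1$ and $\theta+1/\theta=2+\mu/\beta$. In particular, $\ln(1/\theta)\le\sqrt{\mu/\beta}$.

The normalized squared coordinates of the minimizer form the law of a random word. Its letters are independent and uniform, and its length is at least $i$ with probability $\theta^{2i}$.

Fix any zero-respecting run. Say that a group has *seen* $x$ if a member has held a vector that is nonzero at $x$ or at an extension of $x$. An oracle call in group $a$ can add only the empty word, or words $xa$ with $x$ already seen. Thus a word ending in $a$ is first seen by group $a$, and it reaches other groups only by crossing hops.

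Let $t(x)$ be the number of crossing hops made before $x$ is first seen, or $\infty$ if it never is. Suppose $x$ is nonempty and $t(xa)<t(x)+s<\infty$. Then $a$ is either the last letter of $x$ or the receiver of one of the next $s-1$ crossing hops. There are at most $s\le n/2$ such letters. Hence each letter after the first increases $t$ by at least $s$ with conditional probability at least $1/2$, where $t=\infty$ counts as an increase.

Put $u=\lfloor h_\omega/s\rfloor+1$. Conditional on having length at least $2u$, the word has $t\ge us>h_\omega$ with probability at least $1/2$. The output vanishes on all such words. Its relative squared error in this summand is therefore at least $\theta^{4u}/2$.

By (3), outcomes of total probability at least $1/2$ have $h_\omega\le2\pi H$. Consequently,
$$\frac{\|w-w^*\|^2}{\|w^*\|^2}\ge\frac14\exp\Big(-4\big(1+4\pi H/k\big)\sqrt{\mu/\beta}\Big).$$

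Take $(k,r)$ attaining $\Gamma$ and use Lemma B.2(i). Then $\beta\ge\delta\rho(k,r)/12$, and $\kappa\rho(k,r)=\kappa\Gamma^2/(kr)^2\ge1$. For $\varepsilon\le c$, the last display forces
$$H=\Omega\Big(\frac k\pi\sqrt{\kappa\rho(k,r)}\,\log\frac1\varepsilon\Big),$$
which is (b). ∎

## Appendix C. Proof of Theorem 4.3

### C.1 Key Lemmas

Write $X=\delta\Delta/\varepsilon^2$.

**Lemma C.1 (Nested descent).** *Let $\varrho_0\ge\dots\ge\varrho_J$, with $\varrho_j>0$ for $j<J$ and $\varrho_J\le\varepsilon/(4\sigma)$. Suppose $g$ is $2\delta\varrho_0$-Lipschitz and bounded by $2\sigma\varrho_0$. Suppose tour $j$ has error $\varrho_j$ and length at most $\ell_j$, for $1\le j\le J$. For any $0<\nu_1\le\dots\le\nu_J$ with sum at most $1$, Fed-Tour attains $\mathbb E\|\nabla F\|^2\le\varepsilon^2$ within*
$$\sum_{j=1}^J\ell_j\big(1+32\varrho_{j-1}X/\nu_j\big)$$
*hops.*

We now define the hard chain. Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,3/4]$ and $1$ on $[4/5,\infty)$. Let $\varphi(y)=y/\sqrt{1+\|y\|^2}$. For $1\le i\le T$, take vectors $\psi_{m,i}$ satisfying
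$$\|\psi_{m,i}\|\le1,\qquad\sum_m\gamma_m\psi_{m,i}=\beta u_i,\qquad\|u_i\|=1,$$
where $0<\beta\le1$. For a block vector $y=(y_1,\dots,y_T)$, put $z_0=1$ and $z_i=\langle u_i,\varphi(y_i)\rangle$. Define
$$f(y)=-\beta\sum_{i=1}^T\Psi(z_{i-1})(1+z_i)+\frac\beta{64}\|y\|^2,$$
$$f_m(y)=f(y)-\sum_{i=1}^T\chi_i\,\langle\psi_{m,i}-\beta u_i,\varphi(y_i)\rangle,\qquad\chi_i=\Psi(z_{i-1})\prod_{j=i}^T\big(1-\Psi(z_j)\big).$$
Then $\sum_m\gamma_mf_m=f$ and $f(0)-\inf f\le2\beta T$.

**Lemma C.2 (Chain).** *There is an absolute constant $C_0\ge1$ such that the following hold.*

*(i) Both $\nabla f_m$ and $\nabla f_m-\nabla f$ are $C_0$-Lipschitz, and $\|\nabla f_m-\nabla f\|\le C_0$.*

*(ii) If $z_T<4/5$, then $\|\nabla f\|\ge\beta/128$.*

*(iii) On the open set where $z_j<3/4$ for all $j\ge i$, the function $f_m$ agrees with a function $f_m^{[i]}$ determined by $\psi_{m,i}$ and the data of blocks $1,\dots,i-1$.*

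**Lemma C.3 (Lower bound from a partition).** *Suppose $X\ge8$ and there is a $(k,\tau,\pi)$-partition with $\tau/\sqrt k\ge C\varepsilon/\sigma$. Then every protocol needs*
$$\Omega\Big(\frac k\pi\Big(1+\frac\tau{\sqrt k}X\Big)\Big)$$
*hops on some instance with $\delta$-smooth losses.*

### C.2 Completing the Proofs of Theorem 4.3 and Corollary 5.1

**Part (a).** Set $\varrho_j=2e(2^j)$, and let $J\ge0$ be least with $\varrho_J\le\varepsilon/(4\sigma)$. Lemma B.1(i) gives $J\le\lceil\log_2M\rceil$.

For $1\le j\le J$, a pair attaining $e(2^{j-1})$ has $kr\ge2^{j-1}$ and $\rho(k,r)>\varepsilon/(8\sigma)$. Thus
$$2^j\big(1+e(2^{j-1})X\big)\le2\Phi(\varepsilon/8).$$
Apply Lemma C.1 with $\nu_j=1/J$ and the tours of Lemma B.1. The cost is $O(J^4\Phi(\varepsilon/8))$.

**Part (b).** Apply Lemmas B.2(i) and C.3 to a pair attaining $\Phi(C\varepsilon)$.

**Part (c).** Divide the route into windows of $\lfloor M/2\rfloor$ visits. Let $A_i$ consist of $\lceil M/2\rceil$ ESs absent from window $i$. Draw independent uniform unit vectors $u_i$ in high dimension. Set $\psi_{m,i}=u_i$ on $A_i$ and $\psi_{m,i}=0$ elsewhere, so that $\beta\ge1/2$.

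Use the scaling in the proof of Lemma C.3, which gives $T=\Omega(X)$. If calls in window $i$ are answered using $f_m^{[i]}$, all queries in that window are independent of $u_i,\dots,u_T$. The concentration argument in that proof shows that these are the true answers with probability at least $3/4$. On the same event, an output within the first $T$ windows has gradient norm at least $2\varepsilon$. Hence $T\lfloor M/2\rfloor$ hops are needed. ∎

**Corollary 5.1, upper bounds.** Let tour $j$ average $4^j$ independent uniform ESs, so $\varrho_j=2^{-j}$. Stop at the least $J$ with $2^J\ge4q$. If $q=\sqrt M$, replace tour $J$ by an exact tour of a spanning tree.

On the complete graph, $\ell_j=O(4^j)$. On a grid, $\ell_j=O(M^{1/d}4^{j(1-1/d)})$: divide it into $O(4^j)$ boxes of side $\lceil(M/4^j)^{1/d}\rceil$, connect neighboring boxes, and attach the samples. Apply Lemma C.1 with $\nu_j$ proportional to $\sqrt{\ell_j\varrho_{j-1}}$, using these length bounds. The resulting sums are geometric, except that a factor $J^2$ multiplies $X$ when $d=2$.

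**Corollary 5.1, lower bounds.** On the complete graph, use singletons, with $\pi=1$, $\tau=1/2$ and $k=\lfloor\min\{M/2,c'\sigma^2/\varepsilon^2\}\rfloor$ for a small constant $c'$.

On a grid, use a uniformly shifted tiling by cubes of side
$$r=\min\big\{\lceil C'M^{1/d}q^{-2/d}\rceil,\ \lfloor M^{1/d}/2\rfloor\big\}.$$
This is a $(k,1/2,1/r)$-partition with $k=\lfloor M/(2r^d)\rfloor\asymp q^2$. Moreover, $k\le\max\{q^2/C'^d,3^d\}$. Lemma C.3 therefore applies when $C'$ is large and $\varepsilon\le c\sigma$. ∎

## Appendix D. Deferred Proofs of Lemmas

### D.1 Proof of Lemma B.1

(i) Root a spanning tree. While its depth is at least $r$, place a center $r-1$ levels above a deepest vertex and delete that center's subtree. Each deletion removes at least $r$ vertices, all within distance $r-1$ of the center. Finally, place a center at the root. This uses at most $\lceil M/r\rceil$ centers, so $kr\ge M$ implies $\tau(k,r)=0$.

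(ii) Put $b=2^j$. If $e(b)\ge1/2$, use zero weights. Otherwise, for $0\le i\le j$, let $K_i$ attain $\tau(2^{j-i},2^i)$. Put $m$ in class $C_i$ if $i$ is the largest index with $\operatorname{dist}(m,K_i)\ge2^i$. The remaining ESs form a class $C_{-1}\subseteq K_0$. For $i\ge0$,
$$\gamma(C_i)^2\le2^{j-i}e(b)^2.$$

Give the ESs in $C_{-1}$ their exact weights and omit $C_j$. From each nonempty $C_i$ with $0\le i<j$, draw $j2^{j-i}$ independent samples proportionally to $\gamma$. Give each sample weight $\gamma(C_i)/(j2^{j-i})$. The squared bias and the variance are each at most $e(b)^2$.

A selected $m\in C_i$ has a center $x_l(m)\in K_l$ at distance less than $2^l$ for every $l>i$. Connect the selected ESs as follows.

- Join each selected $m\in C_i$ to $x_{i+1}(m)$. This uses at most $2j^2b$ edges.
- For $l<j$, join each center of the form $x_l(m)$ to $x_{l+1}(m)$ for one such $m$. This uses at most $3b$ edges per level.
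- Join the single center in $K_j$ to $o$. Its ball of radius $b-1$ has weight greater than $1/2$, so that ball meets the one defining $o$. This uses at most $2b$ edges.

Traversing a spanning tree of this subgraph takes at most $4(j+1)^2b$ hops.

(iii) We have $e(1)\ge\tau(1,1)=1-\max_m\gamma_m$. If this is at least $1/2$, the claim follows directly from the assumptions. Otherwise $o$ is the heaviest ES, and we use $g=\sum_{m\ne o}\gamma_mg_m$. ∎

### D.2 Proof of Lemma B.2

(i) Draw a uniform ordering of the vertices and a uniform $R\in\{0,\dots,r-1\}$. Assign each vertex to the first vertex within distance $R$. Every part lies in a ball of radius $r-1$, which gives the weight condition.

Fix an edge and rank the vertices by their distance to its nearer end. If the edge is cut, the first center to reach it does so at distance exactly $R$. For the vertex of rank $l$, this requires one value of $R$ and precedence over the $l-1$ vertices of lower rank. The probability is at most $1/(rl)$. Sum over $l$.

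(ii) If $n$ parts have weight at least $p$, use them. Otherwise, the parts lighter than $p$ have total weight at least $\tau=2np$. Pack them greedily into $n$ groups with weights in $[p,2p)$. Assign leftover parts arbitrarily. ∎

### D.3 Proof of Lemma B.3

We use Proposition 4 of Schmidt et al. (2011). Let $h$ be $\Lambda$-smooth and $\mu'$-strongly convex, and put $a=\sqrt{\mu'/\Lambda}$. Suppose $x_t=y_{t-1}-(\nabla h(y_{t-1})+e_t)/\Lambda$, with momentum coefficient $(1-a)/(1+a)$. Then
$$\sqrt{h(x_n)-h^*}\le(1-a)^{n/2}\Big[\sqrt{2(h(x_0)-h^*)}+\sqrt{2/\mu'}\sum_{t=1}^n(1-a)^{-t/2}\|e_t\|\Big].$$

Apply this to the Moreau envelope $h(y)=\min_x\{G(x)+\frac\Lambda2\|x-y\|^2\}$, with $\mu'=\lambda/4$. Let $P(y)$ be the minimizing $x$. Put $\zeta_t=x_t-P(y_{t-1})$ and $R=\|x_0-x^*\|$. Since $\|e_t\|=\Lambda\|\zeta_t\|$, Minkowski's inequality gives
$$|x_n-x^*|\le3Ke^{-n/(4K)}R+8K^2\sum_{t=1}^ne^{-(n-t)/(4K)}|\zeta_t|.$$

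We have $\|\hat x_t-P(y_{t-1})\|\le\|\xi_t\|/\Lambda$ and $\|y-P(y)\|\le\|y-x^*\|$. The hypotheses therefore imply
$$|\zeta_t|\le2\alpha|y_{t-1}-x^*|+2\alpha^2R.$$

Let $B_t=(6Ke^{-t/(8K)}+\alpha/2)R$ and $x_{-1}=x_0$. Suppose $|x_t-x^*|\le B_t$ for all $t<n$. For $t\le n$, we get $|y_{t-1}-x^*|\le2B_{t-1}+B_{t-2}\le4B_t$, and so $|\zeta_t|\le12\alpha B_t$. Using $B_t\le e^{(n-t)/(8K)}B_n$ gives
$$|x_n-x^*|\le B_n/2+8K^2\cdot12\alpha\cdot9K\,B_n=B_n.$$
This closes the induction. Finally, $B_N\le\alpha R$. ∎

### D.4 Proof of Lemma C.1

Let $p_j$ be the largest power of two not exceeding $\nu_j/(4\eta\delta\varrho_{j-1})$. Choose $\eta\le1/(2L)$ small enough that every $p_j\ge1$. The periods are then nondecreasing. Set $T=\lceil4\Delta/(\eta\varepsilon^2)\rceil$.

Write the update direction as $v_t=\nabla F(w_t)+\xi_t$. For a sequence $Y$, put $[Y]^2=T^{-1}\sum_{t<T}\mathbb E\|Y_t\|^2$. Summing the smoothness inequality gives
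$$[\nabla F]^2\le\frac{2\Delta}{\eta T}-\frac12[v]^2+[\xi]^2.\tag{4}$$

Decompose $\xi=\sum_{j=0}^J\xi^j$, where $\xi^j$ is the error in $s_j$ for $j\ge1$, and $\xi_t^0=g(w_{t_1})-g(w_t)$. Put $t_0=t$. For $j<J$,
$$\mathbb E\|\xi_t^j\|^2\le(2\delta\varrho_j)^2\,\mathbb E\|w_{t_j}-w_{t_{j+1}}\|^2.$$
Cauchy–Schwarz within each block of $p_{j+1}$ steps yields
$$[\xi^j]\le2\delta\varrho_j\eta p_{j+1}[v]\le\nu_{j+1}[v]/2.$$
Also $[\xi^J]\le2\sigma\varrho_J\le\varepsilon/2$. This last bound holds when $J=0$ as well, since then $\xi_t=-g(w_t)$.

Hence $[\xi]^2\le([v]^2+\varepsilon^2)/2$, and (4) gives $[\nabla F]^2\le\varepsilon^2$. Tour $j$ is used $\lceil T/p_j\rceil\le1+32\varrho_{j-1}X/\nu_j$ times. ∎

### D.5 Proof of Lemma C.2

(i) The first two derivatives of $\varphi$ are bounded independently of the dimension. The Hessian of $f$ is block tridiagonal with bounded blocks. By the chain rule, it remains to bound the gradient and Hessian of
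$$E(z,h)=\sum_i\chi_i(z)h_i,\qquad h\in[-2,2]^T.$$

Put $a_j=\Psi(z_j)$. For independent trials with success probabilities $a_0=1,a_1,\dots,a_T$, the number $\chi_i$ is the probability that the last success is trial $i-1$. Thus $\sum_i\chi_i\le1$, which bounds $\nabla_hE$.

Define $Q_j=\prod_{l>j}(1-a_l)$ and, for $j<k$, $Q_{jk}=\prod_{l>j,\,l\ne k}(1-a_l)$. Trial $j$ matters only if all later trials fail. Therefore
$$\sum_i|\partial_{a_j}\chi_i|\le2Q_j,\qquad\sum_i|\partial_{a_j}\partial_{a_k}\chi_i|\le2Q_{jk}.$$
Considering the last one or two successes also gives
$$\sum_ja_jQ_j\le1,\qquad\sum_{j<k}a_ja_kQ_{jk}\le1.$$

Since $\Psi\ge0$, we have $(\Psi')^2\le2\|\Psi''\|_\infty\Psi$. These inequalities bound $\|\nabla_zE\|$ by a constant. They also bound the Frobenius norms of $\nabla^2_{zh}E$ and of the off-diagonal part of $\nabla^2_{zz}E$. Because $E$ is multilinear in $a$, the diagonal entries are at most $4\|\Psi''\|_\infty$ in absolute value. Finally, $\nabla^2_{hh}E=0$.

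(ii) Let $i$ be the first index with $z_i<4/5$. Then $\Psi(z_{i-1})=1$, so
$$\nabla_{y_i}f=-A\,D\varphi(y_i)u_i+\beta y_i/32\quad\text{for some }A\ge\beta.$$
With $R=\sqrt{1+\|y_i\|^2}$, the matrix $D\varphi(y_i)$ has eigenvalue $R^{-3}$ along $y_i$ and $R^{-1}$ on its orthogonal complement. There are three cases.

- If $R\le2$, the gradient norm is at least $\beta/8-\beta/16$.
- If $R>2$ and $\langle u_i,y_i\rangle\le0$, the radial component is at least $\beta/32$.
- Otherwise, the cosine between $u_i$ and $y_i$ is $z_i/\|\varphi(y_i)\|\in(0,0.93)$. The perpendicular component has norm at least $A/(3R)$, and the radial component is at least $\beta/32-A/R$. One of these is at least $\beta/128$.

(iii) On this set, $\Psi(z_j)=0$ for $j\ge i$. All terms with index greater than $i$ vanish, and $\chi_i=\Psi(z_{i-1})$. The two terms with index $i$ sum to
$$-\Psi(z_{i-1})\big(\beta+\langle\psi_{m,i},\varphi(y_i)\rangle\big),$$
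in which $u_i$ has cancelled. ∎

### D.6 Proof of Lemma C.3

**Instance.** Use the direct sum (2). Independently for each outcome and each block $i$, draw a uniform orthonormal frame $v_{i,1},\dots,v_{i,n}$ in $\mathbb R^{d_0}$. For $m$ in group $a$, set $\psi_{m,i}=(p/\gamma(a))v_{i,a}$. Then
$$u_i=n^{-1/2}\sum_av_{i,a},\qquad\beta=p\sqrt n\ge\frac\tau{3\sqrt k}.$$
With $B=256\varepsilon/\beta$, take
$$F_m^\omega(w)=\frac{C_0B^2}\delta\,f_m\Big(\frac{\delta w}{C_0B}\Big),\qquad T=\Big\lfloor\frac{\beta X}{2^{17}C_0}\Big\rfloor.$$
The losses are $\delta$-smooth and satisfy Assumption A.1. The gap is at most $\Delta$. The heterogeneity is at most $C_0B\le\sigma$ when $C$ is large enough. By Lemma C.2(ii), $z_T<3/4$ implies $\|\nabla F^\omega\|\ge2\varepsilon$.

If the formula gives $T=0$, instead set $T=1$ and
$$F_m^\omega(w)=\frac\delta2\|w\|^2-\frac{4\varepsilon}\beta\langle\psi_{m,1},w\rangle.$$
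The gap is $8\varepsilon^2/\delta\le\Delta$, and the heterogeneity is at most $8\varepsilon/\beta\le\sigma$. Here $\langle u_1,w\rangle\le\frac34\|w\|$ implies $\|\nabla F^\omega\|\ge2\varepsilon$. These losses need no modification in the argument below. In both cases, $T=\Omega(1+\beta X)$.

**Modified run.** Fix the seed and a list of event types and locations. For $i\le T$, an event lies in *window $i$* of outcome $\omega$ if exactly $(i-1)s+j$ crossing hops precede it, with $0\le j<s$. In that window, answer oracle calls in summand $\omega$ using the scaled $f_m^{[i]}$.

Consider an event in window $i$. Form the graph on groups whose edges are those last $j$ crossing hops, and let $\mathcal A$ be the component of the acting group. Then $|\mathcal A|\le s\le n/2$. By induction over events, the acting ES's history is a function only of:

- the frames of other summands;
- the frames of blocks before $i$ in this summand;
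- the vectors $v_{i,a}$ with $a\in\mathcal A$.

Conditional on these, each remaining $v_{l,a}$ with $l\ge i$ is uniform on the unit sphere of a subspace of dimension at least $d_0-n$. Let $y$ be the queried or output point in this summand. With probability tending to one as $d_0\to\infty$, uniformly over protocols, each remaining vector satisfies
$$|\langle v_{l,a},y_l\rangle|\le\frac{\|y_l\|}{25\sqrt n}.$$
It follows that, for all $l\ge i$,
$$\langle u_l,y_l\rangle\le\Big(\frac1{\sqrt2}+\frac1{25}\Big)\|y_l\|\le0.748\,\|y_l\|.\tag{5}$$

**True run.** The number of possible event lists is finite and independent of $d_0$. Choose $d_0$ so large that (5) holds for all lists, events and summands with probability at least $3/4$. On this event, Lemma C.2(iii) and induction show that the true run equals the modified run, whichever list is realized.

Suppose the protocol uses at most $H<sT/(2\pi)$ hops. By (3), outcomes of total probability greater than $1/2$ have $h_\omega<sT$. For each of them, the output satisfies (5) with $l=T$, so its gradient norm in that summand is at least $2\varepsilon$. Therefore
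$$\mathbb E\|\nabla F(w)\|^2\ge\tfrac34\cdot\tfrac12\cdot4\varepsilon^2>\varepsilon^2.$$
By averaging, this holds for some fixed choice of frames. A successful protocol must thus have
$$H\ge\frac{sT}{2\pi}=\Omega\Big(\frac k\pi\Big(1+\frac\tau{\sqrt k}X\Big)\Big).\qquad∎$$
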